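# A Short Proof of the Uniform Attackability Theorem for Semantic Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A paraphrase that barely moves a proxy embedding can carry a classifier's own embedding across its decision boundary. Anthony and Salehzadeh Nobari (2026) describe this effect locally through a matrix pencil and derive a prediction-flip condition. They conclude that the frequency of attackable inputs can be estimated uniformly over all affine readouts and budgets, because the attackability events have VC dimension linear in the embedding dimension $d$. Their proof rests on the Goldberg–Jerrum theorem, and through it on Warren's bound from real algebraic geometry. We prove the whole chain from first principles. The essential step assigns to each pattern of attackable inputs a local minimum of one explicit polynomial, and bounds the number of these minima by counting monomials. It yields VC dimension less than $9(d+2)$ and a uniform deviation bound with explicit constants. We also obtain the accompanying trace-sensitive Rademacher estimate without vector contraction.

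## 1 Introduction

Text classifiers can be misled by rewordings that preserve meaning. Anthony and Salehzadeh Nobari (2026), cited below as [AS], model this with two embeddings: a proxy, which prices a paraphrase, and a target, on which an affine readout acts. Their theory has three stages.

1. The largest local target displacement is determined by a generalised eigenvalue (their Proposition 2.2).
2. A readout can be flipped when its margin is smaller than an explicit displacement, which that eigenvalue dominates (Theorems 3.1 and 3.3).
3. The flip events have VC dimension $O(d)$, so their empirical frequencies converge uniformly under every distribution (Proposition 5.3 and Corollary 5.4).

No single statement in [AS] is labelled the main theorem. We take it to be the conclusion of this chain, and prove all three stages.

The first two stages are elementary linear algebra. The difficulty lies in the third, where one must count the sign patterns of $n$ polynomials in $k=d+2$ variables. A count of the form $(Cn)^k$ gives only VC dimension $O(d\log d)$; the linear bound calls for $(Cn/k)^k$. In [AS] this step is supplied by Goldberg and Jerrum (1995), who use the theorem of Warren (1968). The standard proofs of such counts bound the number of connected components of real algebraic sets, using a general-position argument and Bézout's theorem (see Milnor, 1964; Anthony and Bartlett, 1999, Chapters 7–8). Recent work on related classes continues to invoke Warren's theorem (Filmus et al., 2026; Zhang, 2026).

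We replace this machinery by two facts: the gradient vanishes at a local minimum, and a family spanning all functions on a finite set has at least as many members as the set has points. The argument needs no Bézout theorem, Sard theorem, Morse theory or general position.

The closest earlier arguments are those of Alon, Frankl and Rödl (1985) and Alon (1986). From them we take the device of multiplying the polynomials in blocks, with one auxiliary variable per block; they then apply the Milnor–Thom bound. Adding high powers of the variables, so that the critical equations reduce monomials, is a device from the critical point method (Basu, Pollack and Roy, 2006, Chapter 12). Rónyai, Babai and Ganapathy (2001) use a dimension count for *zero* patterns, which do not distinguish positive from negative values. Our contribution is to combine these ideas in a single unconstrained minimisation, after which no geometric theorem is left to cite. We do not know of an earlier appearance of this combination.

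The local results also have antecedents. Generalised eigenvectors of two pullback metrics are used to compare image representations; see Feather et al. (2024, Section 2.3), who attribute the method to Zhou and coauthors. Margins under ellipsoidal uncertainty appear in robust classification (Shivaswamy, Bhattacharyya and Smola, 2006). Our proofs for the first two stages use classical arguments, and we claim no novelty for them.

The paper is organised as follows. Section 2 gives the model and the eigenvalue formula, and Section 3 treats prediction flips. Section 4 states the main theorem and the counting lemma behind it. Section 5 gives the Rademacher estimate, and Section 6 compares the proofs. All proofs are in Appendix A, and none uses a result of [AS].

## 2 Setup

Let $\mathcal X$ be the countable set of texts, and let $z(x)\in\mathbb R^d$ be the target embedding of $x$. An affine readout $\theta=(w,b)\in\mathbb R^d\times\mathbb R$ classifies $x$ by the sign of
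$$f_\theta(x):=w^\top z(x)+b.$$
Logarithms are natural unless a base is shown.

### 2.1 The Local Model

Paraphrases near $x$ are indexed by $u\in\mathbb R^q$, with $u=0$ representing $x$. Let $J_M$ and $J_P$ be the Jacobians at $0$ of the target and proxy embeddings. Suppressing the dependence on $x$, put
$$A:=J_M^\top J_M,\qquad B:=J_P^\top J_P.$$
As in [AS], assume $B\succ0$, and write $\langle u,v\rangle_B:=u^\top Bv$. In the linearised model, an attacker with budget $\eta>0$ chooses $u$ with $\|u\|_B\le\eta$. The target embedding then moves by $J_Mu$, whose squared length is $u^\top Au$.

**Proposition 2.1 (Largest displacement).** *Let $A\succeq0$ and $B\succ0$ be any symmetric $q\times q$ matrices, and let*
$$\lambda^*:=\sup_{u\ne0}\frac{u^\top Au}{u^\top Bu}.$$
*Then $\lambda^*$ is the largest generalised eigenvalue of $(A,B)$, it equals $\lambda_{\max}(B^{-1/2}AB^{-1/2})$, and*
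$$\max_{\|u\|_B\le\eta}u^\top Au=\eta^2\lambda^*.$$
*Every $u^*$ with $Au^*=\lambda^*Bu^*$ and $\|u^*\|_B=\eta$ attains the maximum.*

## 3 Local Prediction Flips

Fix $x$ and $\theta$, and define
$$s_0:=f_\theta(x),\qquad S:=J_MB^{-1}J_M^\top,\qquad \Sigma_w:=w^\top Sw.$$
When $s_0\ne0$, we call $u$ a *flip* if the linearised score $s_0+w^\top J_Mu$ has the strictly opposite sign to $s_0$.

**Theorem 3.1 (Flip condition).** *For every $w$,*
$$\max_{\|u\|_B\le\eta}|w^\top J_Mu|=\eta\sqrt{\Sigma_w}.\tag{3.1}$$
*If $\Sigma_w>0$, an optimal move towards the decision boundary is*
$$u_{\rm flip}=-\operatorname{sign}(s_0)\,\eta\,B^{-1}J_M^\top w/\sqrt{\Sigma_w}.$$
*If $s_0\neq0$, a flip within budget $\eta$ exists if and only if $|s_0|<\eta\sqrt{\Sigma_w}$.*

At equality the attacker can reach the boundary but cannot cross it. Whether the label then changes depends on the tie-breaking rule. The attackability events of [AS] use the strict inequality, and so do ours.

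**Theorem 3.2 (Worst readout direction).** *We have*
$$\max_{\|w\|_2=1}\Sigma_w=\lambda^*=\|S\|_{\rm op},$$
*and every unit top eigenvector of $S$ attains the maximum. In particular, a readout with $\|w\|_2=1$ and $s_0\ne0$ cannot be flipped when $\eta\sqrt{\lambda^*}\le|s_0|$.*

## 4 Uniform Attackability over Affine Readouts

We now let the text, the readout and the budget vary. Theorem 3.1 leads to the attackability indicator
$$G_{\theta,\eta}(x):=\mathbf 1\Big\{|f_\theta(x)|<\eta\sqrt{w^\top S(x)w}\Big\}.$$
For $\Theta\subseteq\mathbb R^d\times\mathbb R$, let $\mathcal G_\Theta:=\{G_{\theta,\eta}:\theta\in\Theta,\ \eta>0\}$. Write $\Pi(n)$ for the largest number of binary vectors that $\mathcal G_\Theta$ induces on a list of $n$ texts. Its VC dimension is the supremum of the $n$ with $\Pi(n)=2^n$.

For independent draws $X,X_1,\dots,X_n$ from a distribution on $\mathcal X$, put
$$\mathcal A_\theta(\eta):=\mathbb E\,G_{\theta,\eta}(X),\qquad
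\widehat{\mathcal A}_{n,\theta}(\eta):=\frac1n\sum_{i=1}^nG_{\theta,\eta}(X_i).$$

**Theorem 4.1 (Uniform attackability).** *Let $z:\mathcal X\to\mathbb R^d$ be arbitrary, and let each $S(x)$ be any symmetric positive semidefinite $d\times d$ matrix. Put $k:=d+2$. For every $\Theta$,*
$$\operatorname{VC}(\mathcal G_\Theta)<9k.\tag{4.1}$$
*Moreover, for every distribution, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\theta\in\Theta,\ \eta>0}\big|\widehat{\mathcal A}_{n,\theta}(\eta)-\mathcal A_\theta(\eta)\big|
\le\sqrt{\frac{2k\log(72n/k+45)+2\log(2/\delta)}{n}}.\tag{4.2}$$

**Remark 4.2 (Relation to the original statements).** Inequality (4.1) gives Proposition 5.3 of [AS]. Since $k\ge3$, we have $2(72n/k+45)\le138n\le(en)^5$. The right-hand side of (4.2) is therefore at most
$$\sqrt{10}\,\sqrt{\frac{(d+2)\log(en)+\log(1/\delta)}{n}},$$
which is their Corollary 5.4 with $C=\sqrt{10}$.

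After squaring, each text imposes one cubic inequality on $(w,b,\eta^2)$. The theorem thus reduces to the following form of Warren's bound, which we prove directly.

**Lemma 4.3 (Counting patterns).** *Let $p_1,\dots,p_n$ be real polynomials of degree at most $D$ in $k$ variables, and put $L:=D\lceil n/k\rceil$. As $y$ ranges over $\mathbb R^k$, the vector $(\mathbf 1\{p_i(y)>0\})_{i\le n}$ takes at most $(12L+9)^k$ values.*

The proof multiplies the $p_i$ in $k$ blocks, obtaining $P_1,\dots,P_k$, and considers
$$F(y,t)=\sum_{j=1}^k\big(t_jP_j(y)-1\big)^2+\varepsilon\sum_{j=1}^k\big(y_j^{4L+4}+t_j^4\big).$$
The first sum places a barrier of height at least one between different patterns. The second makes $F$ grow at infinity, so that each pattern has its own local minimum. At those minima, the equations $\nabla F=0$ express $y_j^{4L+3}$ and $t_j^3$ through lower terms. Only $(4L+3)^k3^k$ monomials survive this reduction, and that number is the bound.

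## 5 Adjusted-Margin Complexity

For labels $y\in\{-1,+1\}$ and a fixed budget, [AS] also study the class $\mathcal M_\eta$ of adjusted margins
$$(x,y)\mapsto yf_\theta(x)-\eta\sqrt{w^\top S(x)w},\qquad \|w\|_2\le W,\quad |b|\le B_0.$$
With independent uniform signs $\sigma_i$, its empirical Rademacher complexity on a sample $(x_i,y_i)_{i\le n}$ is
$$\widehat{\mathfrak R}_n(\mathcal M_\eta):=\frac1n\,\mathbb E_\sigma\sup_{m\in\mathcal M_\eta}\sum_i\sigma_im(x_i,y_i).$$
Their Theorem 6.4 bounds this quantity by the vector contraction inequality of Maurer (2016), and then applies the standard ramp-loss argument. We have nothing to add to the second step. For the first, scalar contraction suffices, by the familiar representation of a Euclidean norm as a Gaussian average. This result is independent of Theorem 4.1.

**Proposition 5.1 (Trace estimate).** *For every sample,*
$$\widehat{\mathfrak R}_n(\mathcal M_\eta)\le
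\frac{\sqrt{W^2+B_0^2}}{n}\Big(\sum_i(\|z(x_i)\|_2^2+1)\Big)^{1/2}
+\sqrt{\frac\pi2}\,\frac{\eta W}{n}\Big(\sum_i\operatorname{tr}S(x_i)\Big)^{1/2}.$$

## 6 Discussion

The proof of the uniform theorem in [AS] is brief on the page because it cites the Goldberg–Jerrum theorem and the VC inequality. Written out, that route bounds components of algebraic sets, deduces a pattern count, converts it to a VC dimension, and converts back to a pattern count by Sauer's lemma. Here the count comes from the three short steps of Appendix A.4 and is used directly in the symmetrisation.

Little is lost numerically. For $n\ge k$, Warren's bound on strict sign patterns is $(4eDn/k)^k$, which has the same form as Lemma 4.3 and a somewhat better constant. The coefficient $9$ in (4.1) is smaller than the $2\log_2(32e)\approx12.9$ in the proof in [AS], although a direct use of Warren's bound would also give $9$.

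The gain in the local theory is modest. We dispense with the Lagrange multipliers, the Cholesky factorisation and the comparison of the spectra of $CC^\top$ and $C^\top C$ used in [AS]. The Cauchy–Schwarz proof of Theorem 3.1 is the same as theirs, and our proof of Theorem 3.2 makes an argument out of the duality described in their Remark 2.7. Taken alone, these statements already have textbook proofs of a few lines, which we do not claim to improve. The simplification we claim over previous proofs concerns Theorem 4.1.

Like the results they reprove, ours concern the linearised model. We have not revisited the other results of [AS], such as those on nonlinear error, covering numbers and finite search.

## A Proofs

### A.1 Proof of Proposition 2.1

The quotient is scale-invariant and continuous on the unit sphere, so it attains $\lambda^*$ at some $u_0\ne0$. The function $u\mapsto\lambda^*u^\top Bu-u^\top Au$ is nonnegative on $\mathbb R^q$ and zero at $u_0$. Its gradient therefore vanishes there, giving $Au_0=\lambda^*Bu_0$.

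If $Au=\mu Bu$ with $u\ne0$, then $\mu$ is the value of the quotient at $u$, so $\mu\le\lambda^*$. Hence $\lambda^*$ is the largest eigenvalue of $B^{-1}A$, and of the similar symmetric matrix $B^{-1/2}AB^{-1/2}$.

Finally, every feasible $u$ satisfies $u^\top Au\le\lambda^*u^\top Bu\le\lambda^*\eta^2$. Both inequalities are equalities at each $u^*$ in the statement, and a multiple of $u_0$ is such a vector. ∎

### A.2 Proof of Theorem 3.1

Put $v:=B^{-1}J_M^\top w$. Then
$$w^\top J_Mu=\langle v,u\rangle_B,\qquad \|v\|_B^2=\Sigma_w.$$
Cauchy–Schwarz gives (3.1), with equality at $u=\pm\eta v/\|v\|_B$ if $v\ne0$, and at every $u$ if $v=0$. For $s_0\ne0$, the least feasible value of $\operatorname{sign}(s_0)(s_0+w^\top J_Mu)$ is thus $|s_0|-\eta\sqrt{\Sigma_w}$, attained at $u_{\rm flip}$ when $v\neq0$. A flip exists exactly when this value is negative. ∎

### A.3 Proof of Theorem 3.2

Using (3.1) and exchanging the two maxima,
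$$\max_{\|w\|_2=1}\sqrt{\Sigma_w}
=\max_{\|u\|_B\le1}\ \max_{\|w\|_2=1}|w^\top J_Mu|
=\max_{\|u\|_B\le1}\|J_Mu\|_2=\sqrt{\lambda^*}.$$
Proposition 2.1, applied to $(S,I)$, now shows that $\lambda^*$ is the top eigenvalue of $S$ and that the corresponding unit eigenvectors attain the maximum. Since $S$ is symmetric positive semidefinite, this eigenvalue is $\|S\|_{\rm op}$. The last assertion follows from Theorem 3.1. ∎

### A.4 Proof of Lemma 4.3

*Step 1: the polynomial.* Record each pattern that occurs as $\sigma\in\{-1,+1\}^n$, with $\sigma_i=+1$ meaning $p_i>0$, and choose a point $y^\sigma$ realising it. Subtract from every $p_i$ a positive constant smaller than all the positive numbers among the finitely many values $p_i(y^\sigma)$. After this standard shift,
$$\sigma_ip_i(y^\sigma)>0\qquad\text{for all }i\text{ and all these }\sigma.$$

Split the indices into $k$ blocks of size at most $\lceil n/k\rceil$. Let $P_j$ be the product of the $p_i$ in block $j$, an empty product being $1$, so that $\deg P_j\le L$. On $\mathbb R^k\times\mathbb R^k$ define
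$$H(y,t):=\sum_{j=1}^k\big(t_jP_j(y)-1\big)^2,\qquad
F:=H+\varepsilon\sum_{j=1}^k\big(y_j^{4L+4}+t_j^4\big).$$
With $t^\sigma_j:=1/P_j(y^\sigma)$ we have $H(y^\sigma,t^\sigma)=0$. Fix $\varepsilon>0$ so small that $F(y^\sigma,t^\sigma)<1$ for all the patterns $\sigma$.

*Step 2: one critical point per pattern.* Since $F$ tends to infinity at infinity, it attains a minimum on the closed set
$$K_\sigma:=\{(y,t):\sigma_ip_i(y)\ge0\text{ for all }i\},$$
say at $a_\sigma$. This set contains $(y^\sigma,t^\sigma)$, so $F(a_\sigma)<1$. Wherever some $p_i$ vanishes, some $P_j$ vanishes and $F\ge1$. All the inequalities defining $K_\sigma$ are therefore strict at $a_\sigma$. It follows that the points $a_\sigma$ are distinct, and that each is interior to its $K_\sigma$, whence $\nabla F(a_\sigma)=0$. Let $V$ be the finite set of these points.

*Step 3: counting monomials.* On $V$, the equations $\nabla F=0$ read
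$$y_j^{4L+3}=-\frac{1}{(4L+4)\varepsilon}\,\frac{\partial H}{\partial y_j},\qquad
t_j^3=-\frac1{4\varepsilon}\,\frac{\partial H}{\partial t_j}.\tag{A.1}$$
Give each $y_j$ weight $1$ and each $t_j$ weight $L+1$, with weights adding under multiplication. Every monomial of $H$ has weight at most $2(2L+1)=4L+2$, whereas $y_j^{4L+4}$ and $t_j^4$ have weight $4L+4$. So in each equation of (A.1), every monomial on the right has smaller weight than the monomial on the left.

Any monomial divisible by some $y_j^{4L+3}$ or $t_j^3$ consequently agrees on $V$ with a linear combination of monomials of smaller weight. By induction on weight, every polynomial agrees on $V$ with a linear combination of the $(4L+3)^k3^k$ monomials
$$\prod_{j=1}^k y_j^{\alpha_j}t_j^{\beta_j},\qquad 0\le\alpha_j<4L+3,\quad 0\le\beta_j<3.$$
Polynomials give all real functions on $V$, because $\prod_{a'\in V\setminus\{a\}}\|\cdot-a'\|_2^2$ is nonzero at $a$ and zero on the rest of $V$. These functions form a space of dimension $|V|$. Hence the number of patterns is $|V|\le(12L+9)^k$. ∎

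### A.5 Proof of Theorem 4.1

For a text $x$, consider
$$p_x(w,b,\tau):=\tau\,w^\top S(x)w-(w^\top z(x)+b)^2,$$
a polynomial of degree at most $3$ in $k=d+2$ variables. Both sides of the inequality defining $G_{\theta,\eta}$ are nonnegative, so $G_{\theta,\eta}(x)=\mathbf 1\{p_x(w,b,\eta^2)>0\}$. Lemma 4.3 gives
$$\Pi(n)\le\big(36\lceil n/k\rceil+9\big)^k.\tag{A.2}$$
In particular $\Pi(9k)\le333^k<512^k=2^{9k}$, which proves (4.1).

For (4.2) we use the symmetrisation of Vapnik and Chervonenkis (1971) in its exponential-moment form. Let $\Delta$ be the supremum in (4.2); it is measurable because $\mathcal X$ is countable. Take an independent copy $X_1',\dots,X_n'$ of the sample and independent uniform signs $\sigma_i$. For $s>0$,
$$\begin{aligned}
\mathbb E\,e^{sn\Delta}
&\le\mathbb E\max_{g\in\mathcal G_\Theta}\exp\Big(s\Big|\sum_i\big(g(X_i)-g(X_i')\big)\Big|\Big)\\
&=\mathbb E\max_{g\in\mathcal G_\Theta}\exp\Big(s\Big|\sum_i\sigma_i\big(g(X_i)-g(X_i')\big)\Big|\Big)\\
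&\le2\,\Pi(2n)\,e^{ns^2/2}.
\end{aligned}$$
The first line is Jensen's inequality. The second holds because exchanging $X_i$ with $X_i'$ preserves the joint law. For the third, fix both samples. There are at most $\Pi(2n)$ vectors $c=(g(X_i)-g(X_i'))_i\in[-1,1]^n$. Bound the maximum by the sum over these vectors, each of which satisfies
$$\mathbb E_\sigma e^{s|\sum_i\sigma_ic_i|}\le2\prod_i\cosh(sc_i)\le2e^{ns^2/2}.$$

Markov's inequality now gives $\mathbb P\{\Delta>s\}\le2\Pi(2n)e^{-ns^2/2}$. By (A.2), $\Pi(2n)\le(72n/k+45)^k$. Taking $s$ to be the right-hand side of (4.2) makes the probability at most $\delta$. ∎

### A.6 Proof of Proposition 5.1

We use the scalar contraction inequality (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9): for a nonempty bounded $T\subset\mathbb R^n$ and a $1$-Lipschitz $\varphi:\mathbb R\to\mathbb R$,
$$\mathbb E_\sigma\sup_{a\in T}\sum_i\sigma_i\varphi(a_i)\le\mathbb E_\sigma\sup_{a\in T}\sum_i\sigma_ia_i.$$
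Let $\xi_i$ be a centred Gaussian vector with covariance $S(x_i)$, independent of the signs. Then $\sqrt{w^\top S(x_i)w}=\sqrt{\pi/2}\;\mathbb E|w^\top\xi_i|$. Move this expectation outside the supremum and apply contraction with $\varphi=|\cdot|$ for fixed $\xi_1,\dots,\xi_n$. This gives
$$\mathbb E_\sigma\sup_{\|w\|_2\le W}\sum_i\sigma_i\sqrt{w^\top S(x_i)w}
\le\sqrt{\frac\pi2}\,W\,\mathbb E\Big\|\sum_i\sigma_i\xi_i\Big\|_2
\le\sqrt{\frac\pi2}\,W\Big(\sum_i\operatorname{tr}S(x_i)\Big)^{1/2},$$
where the last step bounds the mean by the root mean square. Likewise,
$$\mathbb E_\sigma\sup_{\theta}\sum_i\sigma_iy_if_\theta(x_i)
\le\sqrt{W^2+B_0^2}\;\mathbb E_\sigma\Big\|\sum_i\sigma_iy_i\,(z(x_i),1)\Big\|_2
\le\sqrt{W^2+B_0^2}\,\Big(\sum_i(\|z(x_i)\|_2^2+1)\Big)^{1/2}.$$
The supremum of a sum is at most the sum of the suprema, and $-\sigma$ has the same law as $\sigma$. Adding $\eta$ times the first estimate to the second and dividing by $n$ proves the claim. ∎
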